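# WHICH SMOOTH DISTANCES ADMIT A DYKSTRA ALGORITHM?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Dykstra's algorithm corrects the method of successive projections so that it finds the projection of a point onto an intersection of convex sets, and the correction has no effect on affine sets. In dimension $n\ge 3$ we determine all smooth nondegenerate distances with positively curved balls which admit a correction of this kind. Their projections are exactly those of the quotients $D_f(x,z)/w(x)$, where $D_f$ is a Bregman distance, the positive weight $w$ is $\kappa f$ plus an affine function, and $\kappa D_f<w$. One algorithm serves all of them. It converges to the projection onto a nonempty intersection whenever its iterates exist and stay in a compact subset of the domain, for example for closed convex sets in hyperbolic space. We also show that, for $n\geq 3$ and up to a projective change of variables, the scheme of Censor and Reich is the only smooth, everywhere defined three-point scheme which recovers from finitely many errors.

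**Keywords**. Best approximation, Bregman projection, Dykstra's algorithm, hyperbolic space, logarithmic divergence, transitivity.

**2020 Mathematics Subject Classification**. 47N10, 53B12, 90C25.

## 1. INTRODUCTION

Successive orthogonal projections onto affine sets converge to the point of their intersection which is nearest to the starting point. This goes back to von Neumann [18]. For convex sets the limit is usually some other point of the intersection. Dykstra [9] and Boyle and Dykstra [3] removed this defect by deflecting each iterate before projecting it, and Han [11] explained their method by duality. For $I$-projections the affine case was treated by Csiszár [7] and the convex case by Dykstra [10]. For Bregman projections the affine case is in [4]. Censor and Reich [6] formulated the corresponding Dykstra algorithm and proved its convergence for half-spaces. Convergence theorems for general convex sets are due to Bauschke and Lewis [2] and to Bregman, Censor and Reich [5]; see also Tseng [17].

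Censor and Reich asked which non-orthogonal projections fit into Dykstra's framework, and what form the algorithm should then take. The works just mentioned show that Bregman projections fit. They do not say whether any others do, or whether a different deflection could be used. We answer both questions for a class of smooth distances, which we call regular, in dimension $n\ge3$.

Our main result, Theorem 2.1, allows a deflection with arbitrary memory, provided that it has no effect on affine sets. Such a deflection can succeed if and only if the projections are those of

$$\Delta(x,z)=\frac{D_f(x,z)}{w(x)},\qquad w=\kappa f+\text{an affine function},\qquad w>0,\qquad \kappa\Delta<1. \tag{1.1}$$

For $\kappa=0$ these are Bregman projections in suitable projective coordinates. For $\kappa\ne0$ they include the nearest point projections of hyperbolic space and the projections for relative $\alpha$-entropies. Our algorithm for (1.1) passes one scalar from set to set along with the iterate. It also shortens any deflection which would leave the domain. It therefore covers Bregman functions such as Burg's entropy, for which the deflected point of [6] need not exist.

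We then consider rules which, like that of [6], use only the current iterate and the input and output of the previous projection onto the same set. For $\kappa\ne0$, no continuous rule of this kind which has no effect on hyperplanes can succeed (Theorem 5.1). If instead the rule is smooth, everywhere defined and able to recover from finitely many errors, then it is the rule of [6] in suitable projective coordinates (Theorem 5.2).

The closest earlier characterization is that of Csiszár [8]. He derived Bregman distances which are sums over the coordinates from transitivity of the projections, together with regularity and locality axioms. We use transitivity without locality, and this is why the case $\kappa\neq0$ appears. For norms, Stiles [16] showed that von Neumann's theorem characterizes inner products in dimension at least three.

The distances (1.1) are not new. They and their Pythagorean identity occur, in various forms, in Kurose [13], Kumar and Sundaresan [12], Pal and Wong [14], Wong [19], and Wong and Yang [20]. In [13] and [19] they arise as canonical divergences of statistical manifolds of constant curvature. There the geometry is prescribed and a divergence is constructed from it. Here no curvature or dual flatness is assumed, and the projections of the given distance are determined.

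In Section 2 we give the definitions, the algorithm and the main theorem. Section 3 proves convergence and Section 4 proves the converse. Section 5 treats three-point rules. Two auxiliary lemmas are proved in the Appendix.

## 2. THE ALGORITHMIC SCHEME WITH WEIGHTED BREGMAN PROJECTIONS

Let $S\subseteq\mathbf R^n$ be nonempty, open and convex. "Closed" means closed relative to $S$, and "smooth" means $C^\infty$. A *flat* is a nonempty intersection of $S$ with an affine subspace. Lines, hyperplanes and half-spaces are likewise intersected with $S$. We write $\mathrm{Aff}$ for the $(n+1)$-dimensional space of affine functions on $\mathbf R^n$.

**Definition 2.1** *A continuous function $d:S\times S\to[0,\infty)$ is a regular distance if it vanishes exactly on the diagonal, is smooth off the diagonal, and $\nu(x,z)\triangleq-\nabla_xd(x,z)$ satisfies the following for $x\ne z$:*

*(D1) $\nu(x,z)\ne0$, and $\nabla^2_{xx}d(x,z)$ is positive definite on $\nu(x,z)^\perp$;*

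*(D2) for every nonzero $v\perp\nu(x,z)$ there is a $\zeta$ with $\langle\partial_z\nu(x,z)\zeta,v\rangle\ne0$.*

Condition (D1) says that the balls are positively curved. Condition (D2) holds whenever the mixed Hessian of $d$ is nonsingular. Neither symmetry nor a triangle inequality is required. The projection $P_C(z)$ is the minimizer of $d(\cdot,z)$ over a convex set $C\subseteq S$. It is unique if it exists (Lemma A.1).

Let $C_1,\dots,C_m\subseteq S$ be closed and convex with $C\triangleq\bigcap_iC_i\neq\emptyset$, and let $r\in S$. Write $P_i=P_{C_i}$, and let $i(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. A *deflection rule* is any prescription of $z^k\in S$ in terms of $m$, $r$ and the points $z^j,x^j$ with $j<k$, where

$$x^0=r,\qquad x^k=P_{i(k)}(z^k).\tag{2.1}$$

**Definition 2.2** *A deflection rule is a Dykstra algorithm for $d$ if the following hold for all $m$, $C_1,\dots,C_m$ and $r$ as above:*

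*(A1) if all the $C_i$ are flats, then $P_{i(k)}(z^k)=P_{i(k)}(x^{k-1})$ whenever the right-hand side exists;*

*(A2) if all the $x^k$ exist and lie in a compact subset of $S$, then $P_C(r)$ exists and $x^k\to P_C(r)$.*

Condition (A1) says that the algorithm extends the method of successive projections, as those of [3], [6] and [10] do. The proviso in (A2) holds automatically when the $C_i$ are compact.

We call $d$ *transitive* if, for all flats $A\subseteq B$ and all $z\in S$,

$$P_A(z)=P_A(P_B(z))\quad\text{whenever the right-hand side exists.}\tag{2.2}$$

**Definition 2.3** *Let $f\in C^2(S)$ have a positive definite Hessian, and let $D_f(x,z)\triangleq f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. Let $\kappa\in\mathbf R$, and let $w\in\kappa f+\mathrm{Aff}$ be positive on $S$. We call $\Delta(x,z)\triangleq D_f(x,z)/w(x)$ a weighted Bregman distance if $\kappa\Delta<1$ on $S\times S$.*

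The last condition is automatic for $\kappa\le0$. Define the affine function $e_{x,z}\triangleq-w(x)\langle\nabla_x\Delta(x,z),\cdot-x\rangle$. Then

$$\Delta(c,z)=\Delta(x,z)+\big(1-\kappa\Delta(x,z)\big)\Delta(c,x)-\frac{e_{x,z}(c)}{w(c)}.\tag{2.3}$$

Indeed, after multiplication by $w(c)$ both sides belong to $f+\mathrm{Aff}$ as functions of $c$, and they have the same value and gradient at $c=x$. It follows that, for the distance $\Delta$ and a convex set $\Omega\subseteq S$,

$$x=P_\Omega(z)\iff x\in\Omega\ \text{ and }\ e_{x,z}\le0\text{ on }\Omega.\tag{2.4}$$

If $f$ is smooth, then $\Delta$ is regular. Condition (D1) follows from (2.3), and the determinant of the mixed Hessian is a nonzero multiple of $1-\kappa\Delta(z,x)$.

For $x\in S$ and $\rho\in\mathbf R$ with $\kappa\rho<1$, put

$$q_{\rho,x}\triangleq\rho w+(1-\kappa\rho)D_f(\cdot,x)\in f+\mathrm{Aff},\tag{2.5}$$

and let $\mathcal Q$ be the set of these functions. The number $\rho$ and the point $x$ are recovered as the minimum and the unique minimizer of $q_{\rho,x}/w$. The derivative of $(\rho,x)\mapsto q_{\rho,x}$ sends $(\dot\rho,\dot x)$ to

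$$\dot\rho\,\big(w-\kappa D_f(\cdot,x)\big)-(1-\kappa\rho)\langle\nabla^2f(x)\dot x,\cdot-x\rangle .$$

It is injective, so $\mathcal Q$ is open in $f+\mathrm{Aff}$.

**Algorithm 2.1**

**Initialization:** *Set $x^0=r$, $\rho_0=0$, $q_0=q_{0,r}$, and $y_j=0\in\mathrm{Aff}$ for $j\le0$.*

**Iterative step:** *Let $\theta_k$ be the first of the numbers $1,\frac12,\frac14,\dots$ for which $q_{k-1}-\theta_ky_{k-m}\in\mathcal Q$. Determine $\sigma_k$ and $z^k$ from*

$$q_{\sigma_k,z^k}=q_{k-1}-\theta_ky_{k-m}.\tag{2.6}$$

*Compute $x^k=P_{i(k)}(z^k)$ and set*

$$\rho_k=\frac{q_{\sigma_k,z^k}(x^k)}{w(x^k)},\qquad q_k=q_{\rho_k,x^k},\qquad y_k=y_{k-m}+q_k-q_{k-1}.\tag{2.7}$$

The function $q_k$ is defined because $1-\kappa\rho_k=(1-\kappa\sigma_k)(1-\kappa\Delta(x^k,z^k))>0$.

**Theorem 2.1** *Let $n\ge3$ and let $d$ be a regular distance. The following are equivalent:*

*(i) $d$ admits a Dykstra algorithm;*

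*(ii) $d$ is transitive;*

*(iii) there is a weighted Bregman distance $\Delta$, with $f$ smooth, such that $\nabla_xd(x,z)$ is a positive multiple of $\nabla_x\Delta(x,z)$ for all $x\ne z$.*

*In this case $d$ and $\Delta$ have the same projections onto all convex sets, and Algorithm 2.1 is a Dykstra algorithm for $d$.*

**Proof.** Assume (i), and take $C_1=B$, $C_2=A$, $r=z$ as in (2.2). By (A1), $x^k=P_A(P_B(z))$ for all $k\ge2$, so (A2) gives (ii). That (ii) implies (iii) is Theorem 4.1. Under (iii) the projections agree by Lemma A.1(a) and (2.4), and Theorem 3.1 gives (i). ∎

If $w=1$, $\kappa=0$ and $\nabla f(S)=\mathbf R^n$, then $\theta_k=1$, and for $k>m$ equation (2.6) becomes

$$\nabla f(z^k)=\nabla f(x^{k-1})+\nabla f(z^{k-m})-\nabla f(x^{k-m}).\tag{2.8}$$

This is the algorithm of [6]. Every case with $\kappa=0$ reduces to $w=1$. Indeed, for a fixed $o\in S$ the projective map $\pi(x)=(x-o)/w(x)$ preserves convex sets, and $\Delta(x,z)=D_{\tilde f}(\pi x,\pi z)$, where $\tilde f\circ\pi=f/w$.

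Here are three examples with $\kappa\ne0$.

- *Hyperbolic space.* Let $S$ be the unit ball, $w=-f=\sqrt{1-\|x\|^2}$ and $\kappa=-1$. Then $1+\Delta$ is the hyperbolic cosine of the distance in the Klein model, where geodesic and ordinary convexity coincide. Step (2.6) is explicit: $\alpha-\langle b,\cdot\rangle-w$ lies in $\mathcal Q$ if and only if $\alpha>\|b\|$, and the corresponding point is $b/\alpha$.
- *The sphere.* On the unit ball let $w=f=\sqrt{1+\|x\|^2}$ and $\kappa=1$. Then $1-\Delta$ is the cosine of the spherical distance in central projection. As long as $\theta_k=1$, we obtain a normalized form of Dykstra's algorithm for cones [9].
- *Relative $\alpha$-entropy.* On the open probability simplex let $w=(\sum_jx_j^\alpha)^{1/\alpha}$ with $0<\alpha\ne1$, and let $\kappa=\operatorname{sign}(\alpha-1)$, $f=\kappa w$. Then $\frac{\alpha}{1-\alpha}\log(1-\kappa\Delta)$ is the divergence studied in [12].

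## 3. CONVERGENCE OF THE SCHEME

In this section $n\geq1$ is arbitrary and $f$ need only be $C^2$.

**Theorem 3.1** *For every weighted Bregman distance, Algorithm 2.1 satisfies (A1) and (A2). Moreover, as long as the iterates exist,*

$$D_f(c,x^k)\le D_f(c,r)\qquad\text{for all }c\in C.\tag{3.1}$$

**Proof.** We follow the plan of Boyle and Dykstra [3]. The numbers $\rho_k$ are increasing lower bounds for the optimal value, and we show that the gap closes along a subsequence.

By (2.3), $q_k-q_{\sigma_k,z^k}=(1-\kappa\sigma_k)e_{x^k,z^k}$. Hence

$$y_k=(1-\theta_k)y_{k-m}+(1-\kappa\sigma_k)e_{x^k,z^k}.\tag{3.2}$$

By (2.4) and induction, $y_k\le0$ on $C_{i(k)}$. If $C_{i(k)}$ is a flat, then $e_{x^k,z^k}$ vanishes on it, and by induction so do $y_k$ and $y_{k-m}$. In that case $q_{\sigma_k,z^k}/w=q_{k-1}/w$ on $C_{i(k)}$, and these functions have the same minimizers there. This proves (A1).

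Put $s_k\triangleq-y_{k-m}(x^k)\ge0$. Evaluating (3.2) and (2.6) at $x^k$, we get $|y_k(x^k)|\le s_k$ and

$$(\rho_k-\rho_{k-1})\,w(x^k)=(1-\kappa\rho_{k-1})D_f(x^k,x^{k-1})+\theta_ks_k.\tag{3.3}$$

So $\rho_k$ is nondecreasing. From (2.7),

$$q_k=q_0+\sum_{j=k-m+1}^ky_j.\tag{3.4}$$

Thus $q_k\le q_0$ on $C$, that is,

$$\rho_k+(1-\kappa\rho_k)\Delta(c,x^k)\le\Delta(c,r)\qquad(c\in C).\tag{3.5}$$

The left-hand side equals $\Delta(c,x^k)+\rho_k(1-\kappa\Delta(c,x^k))$, which proves (3.1). Also $0\le\rho_k\le\Delta(c,r)$, so the numbers $1-\kappa\rho_k$ lie in a compact subset of $(0,\infty)$.

Now suppose that the $x^k$ lie in a compact set $K\subset S$, which we may take to be convex. Give $\mathrm{Aff}$ the norm $\|a\|=|a(0)|+\|\nabla a\|$ and put

$$\delta_k\triangleq\|x^k-x^{k-1}\|+\|q_k-q_{k-1}\|,\qquad B_k\triangleq\sum_{j=1}^k\delta_j .$$

On $K$, $D_f$ dominates a positive multiple of the squared Euclidean distance, and $q_{\rho,x}$ is Lipschitz in $(\rho,x)$ on $[0,\Delta(c,r)]\times K$. Summing (3.3) therefore gives

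$$\sum_k\delta_k^2<\infty,\qquad\sum_k\theta_ks_k<\infty.\tag{3.6}$$

By (2.7), $\|y_j\|\le B_k=O(k)$ for $j\le k$. The $q_k$ lie in a compact subset of the open set $\mathcal Q$. Hence there is an $\varepsilon>0$ such that $\theta_k<1$ implies $2\theta_k\|y_{k-m}\|\ge\varepsilon$. It follows that $\inf_k k\theta_k>0$, and so $\sum_ks_k/k<\infty$.

Let $g_k\triangleq q_0(x^k)-q_k(x^k)=w(x^k)(\Delta(x^k,r)-\rho_k)$. For $k\geq m$, (3.4) gives

$$|g_k|\le\sum_{j=k-m+1}^ks_j+mB_k\sum_{j=k-m+1}^k\delta_j .$$

Hardy's inequality gives $\sum_k(B_k/k)^2\le4\sum_k\delta_k^2$. With the Cauchy–Schwarz inequality we obtain $\sum_k|g_k|/k<\infty$. So along some subsequence $g_k\to0$ and $x^k\to x^*\in K$. Since $\delta_k\to0$, we have $x^*\in C$.

Consequently $\Delta(x^*,r)=\lim_k\rho_k\le\Delta(c,r)$ for all $c\in C$, which means that $x^*=P_C(r)$. Finally, (3.5) with $c=x^*$ shows that $\Delta(x^*,x^k)\to0$ along the whole sequence. Hence $x^k\to x^*$. ∎

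We say that $f$ is *Legendre* if it is the restriction to $S$ of a closed convex function of Legendre type [15, Section 26] whose domain has interior $S$. We denote the conjugate of that function by $f^*$.

**Corollary 3.1** *Let $\Delta$ be a weighted Bregman distance and let $C\ne\emptyset$. Algorithm 2.1 is well defined and converges to $P_C(r)$ in each of the following cases:*

*(a) all the $C_i$ are compact;*

*(b) $w=1$, $f$ is Legendre and $\operatorname{dom}f^*$ is open;*

*(c) $S$ is bounded, $f$ is Legendre and $\kappa\le0$.*

**Proof.** Case (a) is immediate. In (b) and (c), $\operatorname{dom}f^*$ is open, so $\nabla f$ is a homeomorphism of $S$ onto it. We have $D_f(c,x)=f(c)+f^*(u)-\langle c,u\rangle$ with $u=\nabla f(x)$. Since $c\in S$, this function of $u$ has compact level sets. Thus (3.1) confines the iterates to a compact subset of $S$.

It remains to see that the projections exist. For Legendre $f$, the Bregman projection of a point of $S$ onto a closed convex subset of $\mathbf R^n$ meeting $S$ exists and lies in $S$ [1, Theorem 3.12]. This settles (b). In (c), let $\rho=\inf_{C_i}\Delta(\cdot,z)$. The concave function $w$ is bounded on $S$, so $D_f(\cdot,z)-\rho w$ has infimum $0$ on $C_i$. Since $\nabla f(S)=\mathbf R^n$, this function equals $(1-\kappa\rho)D_f(\cdot,z')$ plus a constant, for some $z'\in S$. So its infimum is attained, and at that point $\Delta(\cdot,z)=\rho$. ∎

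Case (b) includes Burg's entropy. Case (c) includes hyperbolic space and the relative $\alpha$-entropies with $\alpha<1$.

## 4. THE CLASSIFICATION OF TRANSITIVE DISTANCES

**Theorem 4.1** *If $n\ge3$, then every transitive regular distance satisfies condition (iii) of Theorem 2.1.*

**Proof.** The idea is to study the fibres of the projections. We show that the direction of the fibre of a hyperplane projection depends linearly on the hyperplane. We then find coordinates in which these fibres are straight, and finally we integrate.

If $A$ is a flat, $z\notin A$ and $P_A(z)$ exists, let $K_A(z)$ be the kernel of the derivative of $P_A$ at $z$. By Lemma A.1(c), it is the tangent space of the fibre through $z$ and has dimension $n-\dim A$. For $a\in\mathrm{Aff}$ let $H_a\triangleq\{x\in S\mid a(x)=0\}$. For $x\ne z$ put

$$a_{x,z}\triangleq\frac{\langle\nu(x,z),\cdot-x\rangle}{\langle\nu(x,z),z-x\rangle}.$$

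By Lemma A.1(a), this is well defined and $x$ is the projection of $z$ onto $H_{a_{x,z}}$.

Let $(a,z')$ be close to $(a_{x,z},z)$, and let $A\subseteq H_a$ be a flat passing close to $x$. Then $P_A(P_{H_a}(z'))$ exists by Lemma A.1(b),(c), and it equals $P_A(z')$ by transitivity. So $P_A$ is locally constant on the fibres of $P_{H_a}$, and

$$K_{H_a}(z')\subseteq K_A(z').\tag{4.1}$$

**Step 1: linearity.** Fix $z$ and let $U_z\triangleq\{a_{x,z}\mid x\ne z\}$. This set is connected, and by Lemma A.1(c) it is open in the affine space $\{a\mid a(z)=1\}$. Consider the smooth map $\Lambda(a)\triangleq K_{H_a}(z)$ from $U_z$ to the projective space of lines through $0$ in $\mathbf R^n$. We claim that there is a linear surjection $N_z:\mathrm{Aff}\to\mathbf R^n$ such that

$$\Lambda(a)=\mathbf R\,N_za\qquad\text{for all }a\in U_z.\tag{4.2}$$

First, $\Lambda$ is onto. For small $\varepsilon>0$ the set $\{x\mid d(x,z)=\varepsilon\}$ is a compact hypersurface, because $d(\cdot,z)$ increases along rays from $z$. Given $\zeta\ne0$, let $x$ maximize $\langle\nabla_zd(x,z),\zeta\rangle$ on it. Then $\langle\partial_z\nu(x,z)\zeta,v\rangle=0$ for all $v\perp\nu(x,z)$, so $\zeta\in\Lambda(a_{x,z})$.

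Next, let $Y$ be a local smooth generator of $\Lambda$ near $a=a_{x,z}$. Let $b(z)=0$, and suppose that $A=H_a\cap H_b$ has codimension two and passes close to $x$. Such $b$ form a nonempty open set of directions. By (4.1), $Y(a+tb)$ lies in the plane $K_A(z)$ for small $t$. Hence $Y\wedge\partial_bY\wedge\partial_b^2Y=0$ at $a$. This identity is polynomial in $b$, so it holds for all $b$ with $b(z)=0$.

By Sard's theorem, $\Lambda$ has rank $n-1$ at some point. Near that point Lemma A.2 gives (4.2) with a linear surjection $N$. Let $U'\subseteq U_z$ be the open set of points near which (4.2) holds with this $N$. Suppose that $a\in U_z$ is a limit point of $U'$ and that $Na\ne0$. By continuity of the derivatives, $\Lambda$ has rank $n-1$ at $a$. Lemma A.2 and its uniqueness statement then give $a\in U'$.

The set $U_z\setminus\ker N$ omits at most one point of $U_z$, so it is connected and equals $U'$. At an omitted point $\Lambda$ would be discontinuous, so there is none. This proves (4.2).

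The map $N_z$ is unique up to a scalar, and by (A.2) it can be chosen to depend smoothly on $z$ locally. Since $S$ is contractible, we may choose it smoothly on all of $S$.

We record a consequence. Let $x\neq z$ and $0\ne v\perp\nu(x,z)$. Then

$$\langle\partial_z\nu(x,z)N_za,v\rangle=0\quad\text{for every $a\in\mathrm{Aff}$ which vanishes on }x+\mathbf Rv.\tag{4.3}$$

For those $a$ which lie in $U_z$ near $a_{x,z}$, this is (4.1) applied to the line. They span the space of functions in question.

**Step 2: the kernel of $N_z$ is spanned by a function positive on $S$.** Let $h$ span the kernel. If $h(z)=0$, then the nonzero subspace $N_z\{b\mid b(z)=0\}$ is disjoint from $N_zU_z$. This is impossible because $\Lambda$ is onto. So we may normalize $h(z)=1$, and $h\notin U_z$ by (4.2).

Suppose that $h(x)=0$ for some $x\in S$. The functions $h$ and $a_{x,z}$ are different, but they agree at $x$ and at $z$. Hence $\nabla h$ is not parallel to $\nu(x,z)$, and the vectors $v\perp\nu(x,z)$ with $\langle\nabla h,v\rangle\ne0$ span $\nu(x,z)^\perp$. For such a $v$, any $a$ with $a(x)=0$ differs by a multiple of $h$ from a function vanishing on $x+\mathbf Rv$. By (4.3), the space $N_z\{a\mid a(x)=0\}$ lies in the line $\Lambda(a_{x,z})$. But its dimension is $n-1\ge2$, a contradiction.

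Thus $\ker N_z=\mathbf Rh_z$, where $h_z>0$ on $S$, $h_z(z)=1$, and $h_z$ depends smoothly on $z$.

**Step 3: coordinates.** Define vector fields on $S$ by $X_a(z)\triangleq N_za$. We claim that

$$X_a\wedge X_b\wedge[X_a,X_b]=0\qquad\text{for all }a,b\in\mathrm{Aff}.\tag{4.4}$$

Fix $z$ and $x\neq z$. Take $a,b$ near $a_{x,z}$ such that $A=H_a\cap H_b$ has codimension two and passes close to $x$. By (4.1), near $z$ both fields are tangent to the two-dimensional fibres of $P_A$, and hence so is their bracket. Thus (4.4) holds at $z$ for an open set of pairs. Being polynomial in $(a,b)$, it holds for all pairs. It is preserved when $N_z$ is multiplied by a nonvanishing function of $z$.

Fix $o\in S$ and write $Y_p\triangleq X_{\langle p,\cdot-o\rangle}$ for $p\in\mathbf R^n$. Call a smooth map $u:S\to\mathbf R^n$ *adapted to $o$* if $u(o)=0$ and $u'(z)Y_p(z)=g(z)p$ for all $p$ and $z$, with a nonvanishing function $g$. We show that such a map exists.

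Since $h_z(o)\ne0$, the map $p\mapsto Y_p(z)$ is invertible. Let $\beta=(\beta_1,\dots,\beta_n)$ be the 1-forms with $\beta(Y_p)=p$. By (4.4), the alternating bilinear map

$$M(p,p')\triangleq \mathrm d\beta(Y_p,Y_{p'})=-\beta([Y_p,Y_{p'}])$$

takes its value in the span of $p$ and $p'$. So for $p\neq 0$ the map $M(p,\cdot)$ induces a scalar on $\mathbf R^n/\mathbf Rp$. This scalar is $\operatorname{tr}M(p,\cdot)/(n-1)$, which is linear in $p$. Since $M$ is alternating, it follows that $\mathrm d\beta_j=\chi\wedge\beta_j$ for all $j$, with a single 1-form $\chi$.

Differentiating gives $\mathrm d\chi\wedge\beta_j=0$ for all $j$, so $\mathrm d\chi=0$ because $n\ge3$. Write $\chi=-\mathrm d\log g$. Then $g\beta$ is closed, and its primitive $u$ with $u(o)=0$ is adapted to $o$.

Rescale $N_z$ so that $g=1$, and let $\eta(z)\triangleq\nabla h_z/h_z(o)$. In the local coordinates $u$, the field $Y_p$ is the constant $p$. The field which belongs to the constant function $1$ is $-\eta$, because $N_zh_z=0$. Applying (4.4) to $a=\langle p,\cdot-o\rangle$ and $b=1+\langle p',\cdot-o\rangle$ gives

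$$p\wedge(p'-\eta)\wedge(\partial_u\eta)p=0\qquad\text{for all }p,p'.$$

So every $p\neq0$ is an eigenvector of $\partial_u\eta$, and $\mathrm d\eta=c\,\mathrm du$ with a scalar function $c$. Differentiating shows that $c$ is a constant $c_o$. Hence

$$\frac{\nabla h_z}{h_z(o)}-\nabla h_o=c_o\,u(z).\tag{4.5}$$

**Step 4: if $u$ is adapted to $o$, then $\nu(o,z)$ is a nonzero multiple of $u(z)$ for all $z\ne o$.** Put $G(z)=\nu(o,z)$. By (4.3), $G'(z)Y_p(z)$ lies in the span of $p$ and $G(z)$. So the map $p\mapsto G'(z)Y_p(z)$ induces a scalar on $\mathbf R^n/\mathbf RG(z)$, and this scalar is nonzero by (D2). After dividing $G$ by a suitable nonvanishing function we therefore have

$$\mathrm dG=\mathrm du+G\,\psi$$

with a scalar 1-form $\psi$. Differentiating gives $G\,\mathrm d\psi+\mathrm du\wedge\psi=0$. Hence $\langle v,\mathrm du\rangle\wedge\psi=0$ for all $v\perp G$. There are at least two independent such $v$, so $\psi=0$.

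Thus $G=u-u_0$ on the connected set $S\setminus\{o\}$, for a constant $u_0$. By Lemma A.1(a), $\langle G(z),z-o\rangle$ has constant sign. Letting $z$ tend to $o$ from opposite directions gives $u_0=0$.

**Step 5: integration.** We choose a smooth family of functions $F_z$ on $S$ such that, for every $x$, the map

$$z\mapsto\omega_z(x)\triangleq\nabla F_z(x)-\xi(x),\qquad\text{where }\xi(x)\triangleq\nabla F_z(x)\big|_{z=x},\tag{4.6}$$

is adapted to $x$.

**Case I.** The $h_z$ are not all proportional. Then $c_o\ne0$ in (4.5) for every $o$, and we take $F_z=\log h_z$.

**Case II.** All the $h_z$ are multiples of one affine function $w$, positive on $S$. Fix $o$, take $u$ and $N_z$ as in Step 3 with $g=1$, and put $\ell_z=\langle u(z),\cdot-o\rangle$. Since $X_w=0$,

$$\text{the derivative of }z\mapsto\ell_z\text{ along }X_a\text{ equals }a\text{ modulo }\mathbf Rw.\tag{4.7}$$

We take $F_z=\ell_z/w$. By (4.7), the derivative of (4.6) along $X_{\langle p,\cdot-x\rangle}$ is $p/w(x)$, as required.

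In both cases Step 4 shows that, as a 1-form on $S\setminus\{z\}$, $\omega_z$ is a nonvanishing multiple of the differential of $d(\cdot,z)$. Hence $\omega_z\wedge\mathrm d\omega_z=0$, that is, $\omega_z\wedge\mathrm d\xi=0$. As $z$ varies near $x$, $\omega_z(x)$ covers a neighbourhood of $0$. Since $n\ge3$, it follows that $\mathrm d\xi=0$.

In Case I write $\xi=\nabla\log w$ with $w>0$, and put $f=w$, $\kappa=1$, $\Delta=D_f/w$. Then $w(z)h_z$ is the tangent affine function of $w$ at $z$. Therefore

$$1-\Delta(\cdot,z)=\frac{w(z)h_z}{w}>0,\qquad\omega_z=-\frac{\nabla_x\Delta(\cdot,z)}{1-\Delta(\cdot,z)}.$$

In Case II write $\xi=\nabla(f/w)$, and put $\kappa=0$, $\Delta=D_f/w$. The function $(f-\ell_z)/w$ has a critical point at $z$. Therefore

$$D_f(\cdot,z)\equiv f-\ell_z\pmod{\mathbf Rw},\qquad\omega_z=-\nabla_x\Delta(\cdot,z).\tag{4.8}$$

In either case $\nabla_xd=\mu\nabla_x\Delta$, with a continuous nonvanishing $\mu$ on the connected set $\{x\ne z\}$. Replacing $(f,\kappa)$ by $(-f,-\kappa)$ if necessary, which does not change $\kappa\Delta$, we may assume that $\mu>0$. Then $\Delta(\cdot,z)$ increases along rays from $z$, so $D_f\ge0$ and $f$ is convex. Finally, the derivative of the adapted map (4.6) at $z=x$ is invertible and equals $\pm\nabla^2f(x)/w(x)$. Thus $\nabla^2f$ is positive definite. ∎

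For $n=2$ condition (2.2) holds trivially, and we make no claim about necessity in that case.

## 5. THE CASE OF THREE-POINT RULES

A *three-point rule* is an $S$-valued map $T$, defined at least near the diagonal of $S^3$, which satisfies $T(p,x,x)=p$. It prescribes

$$z^k=T(x^{k-1},z^{k-m},x^{k-m}),\qquad z^j=x^j=r\ \text{ for }j\le0.\tag{5.1}$$

The identity $T(p,x,x)=p$ says that there is no deflection if the previous projection onto the same set did nothing. The rule (2.8) has this form. It also satisfies the one-step version of (A1):

$$P_H(T(p,z,x))=P_H(p)\quad\text{if $H$ is a hyperplane, $x=P_H(z)$ and $P_H(p)$ exists.}\tag{5.2}$$

**Theorem 5.1** *Let $n\ge3$, and let $\Delta$ be a weighted Bregman distance with $f$ smooth and $\kappa\ne0$. Let $T$ be a continuous three-point rule satisfying (5.2). Then there are a point $r$ and a family of one hyperplane and at most two half-spaces, with a common point, for which the iteration either breaks down or becomes stationary at a point which is not $P_C(r)$.*

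**Proof.** Suppose not. We construct two runs which require different values of $T$ at the same triple.

Put $\gamma\triangleq1-\kappa\Delta>0$ and $t_z\triangleq w\,\gamma(\cdot,z)\in\mathrm{Aff}$. Then (2.3) reads

$$t_z=\gamma(x,z)\,t_x+\kappa e_{x,z}.\tag{5.3}$$

Hence, if two points have the same projection onto $H_a$, their functions $t$ are positively proportional modulo $\mathbf Ra$. By (5.2), for nearby points $p,z,x$ with $z\ne x$, the function $t_{T(p,z,x)}$ is a positive multiple of $t_p+s(p,z,x)\,\kappa e_{x,z}$, for a unique number $s(p,z,x)$.

Fix distinct points $o,p$ close to each other. Since $n\ge3$, there are $b_1,b_2\in\mathrm{Aff}$, vanishing at $o$ and negative at $p$, such that $t_p,e_{p,o},b_1,b_2$ are linearly independent. Put

$$r=o+\varepsilon\nabla^2f(o)^{-1}\nabla b_1,\qquad o'=o-\varepsilon\nabla^2f(o)^{-1}\nabla b_2 .$$

As $\varepsilon\downarrow0$, we have $e_{o,r}/\varepsilon\to b_1$ and $e_{o',o}/\varepsilon\to b_2$.

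Let $(x^0,\dots,x^m)$ be either $(r,o,p)$ or $(r,o,o',p)$, and put $e_j=e_{x^j,x^{j-1}}$. Take $C_j=\{e_j\le0\}$ for $j<m$ and $C_m=\{e_m=0\}$. By (2.4), the first sweep produces exactly the points $x^j$. For small $\varepsilon$, the functions $t_p,e_1,\dots,e_m$ are independent, and the half-spaces contain a fixed neighbourhood of $p$.

By continuity of $T$, the points $z^{m+1},\dots,z^{2m-1}$ tend to $p$ as $\varepsilon\to0$. So for small $\varepsilon$ their projections leave them unchanged. By (5.2), $x^{2m}=P_m(x^{2m-1})$, and this point also tends to $p$ by Lemma A.1(b). From then on the iterates are constant. By our supposition, $x^{2m}=P_C(r)$. Since it is interior to the half-spaces, $x^{2m}=P_m(r)$.

It follows that $t_{x^{2m-1}}$ and $t_r$ are proportional modulo $\mathbf Re_m$. Modulo the span of $e_2,\dots,e_m$, the first is a positive multiple of $t_p+s(p,r,o)\kappa e_1$. By (5.3), the second is $\prod_{j}\gamma(x^j,x^{j-1})\,t_p+\kappa e_1$. Therefore

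$$s(p,r,o)\prod_{j=1}^m\gamma(x^j,x^{j-1})=1$$

for both runs, so $\gamma(p,o)=\gamma(o',o)\gamma(p,o')$. But by (5.3) the two sides differ by $\kappa e_{o',o}(p)/w(p)\ne0$. ∎

The last result assumes nothing about flats. Call a three-point rule *self-correcting* if, for all $C_1,\dots,C_m$ and $r$ as in Section 2, every sequence in $S$ which satisfies (5.1) for all $k$, and $x^k=P_{i(k)}(z^k)$ for all large $k$, converges to $P_C(r)$.

The rule (2.8) is self-correcting when $f$ is Legendre, $\nabla^2f$ is continuous and positive definite, and $\nabla f(S)=\mathbf R^n$. Indeed, errors do not affect (3.4). One sweep after the last error, (3.5) holds again and $\rho_k$ is again nondecreasing. This bounds $D_f(c,x^k)$, and the proofs in Section 3 apply from there on.

**Theorem 5.2** *Let $n\ge3$, let $d$ be regular, and let $T:S^3\to S$ be a smooth self-correcting three-point rule. Then, after a projective change of variables, the projections of $d$ are Bregman projections and (5.1) is the rule (2.8).*

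**Proof.** We show that $T$ comes from a commutative group, and deduce that $d$ is transitive.

Write $\tau_{z,x}=T(\cdot,z,x)$ and $\tau_k=\tau_{z^k,x^k}$. Take all $C_i=S$, choose $x^1,\dots,x^k$ arbitrarily, and make no errors afterwards. The iterates are constant from step $k+m$ on, so

$$\tau_k\circ\dots\circ\tau_{k-m+1}(x^k)=r.\tag{5.4}$$

For $k=m=2$ this says that $T(T(x^2,r,x^1),x^1,x^2)=r$. Thus $T(p,\cdot,x)$ has a smooth left inverse. Its image is therefore open and closed, so it is onto $S$.

Consequently the pairs $(z^j,x^j)$ with $m<j\le2m$ can be prescribed arbitrarily. To do so, choose any $x^m$ and solve $T(x^{m+j-1},x^{j-1},x^j)=z^{m+j}$ successively for $x^{m-1},\dots,x^0=r$. Comparing (5.4) for $k=2m$ and $k=2m-1$ now gives

$$\tau_{z,x}(\varphi(x))=\varphi(z)$$

for all $z,x$ and every composition $\varphi$ of maps $\tau$, including the identity. Applying this to $\varphi\circ\tau_{p,x}$ and to $\tau_{p,x}$, we get $\tau_{z,x}(\varphi(p))=\varphi(\tau_{p,x}(z))=\varphi(\tau_{z,x}(p))$.

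So the compositions commute and act transitively, and two of them which agree at one point agree everywhere. They form a simply transitive group, which makes $S$ a commutative Lie group. Since $S$ is contractible, there is a diffeomorphism $\Phi:S\to\mathbf R^n$ with

$$\Phi(T(p,z,x))=\Phi(p)+\Phi(z)-\Phi(x).\tag{5.5}$$

Fix $x$. Let $z_y=\Phi^{-1}(\Phi(x)+y)$, and put $G(y)=\nu(x,z_y)$ for $y\ne0$. Take $m=2$ and prescribe the pairs $(z_y,x)$ and $(z_{y'},x)$. By (5.4), $r=z_{y+y'}$. If $C_1=C_2$ is a ray from $x$ onto which both $z_y$ and $z_{y'}$ project at $x$, then the run is stationary, so $r$ also projects at $x$. By Lemma A.1(a) and Farkas' lemma, $G(y+y')$ lies in the convex cone generated by $G(y)$ and $G(y')$ whenever $y+y'\neq0$.

It follows that the direction of $G(ty)$ is independent of $t>0$, first for rational $t$ and then by continuity. Hence $G(y+ty')$ stays in a plane for small $t\ge0$. By (D2), Lemma A.2 applies at every $y\ne0$. So $G(y)$ is a nonzero multiple of a single affine function of $y$. That function is linear and invertible, since the direction of $G$ is constant on rays and its values span $\mathbf R^n$. Thus

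$$\nu(x,z)\ \text{is a nonzero multiple of}\ W(x)\big(\Phi(z)-\Phi(x)\big)\qquad(z\neq x),\tag{5.6}$$

where $W(x)$ is invertible and, by (A.2), smooth in $x$.

Consider a line with direction $v$. By (5.6), $\Phi$ maps the fibres of the projection onto this line to entire hyperplanes of $\mathbf R^n$, with normals $W(x)^Tv$. They are disjo, hence parallel. So, for any $y\neq0$, if $\langle W(x)y,v\rangle$ vanishes at one point of the line, then it vanishes at all of them.

Next, the 1-form $\omega=W(\Phi(z)-\Phi)$ satisfies $\omega\wedge\mathrm d\omega=0$ for every $z$. The terms of degree two in $\Phi(z)$ show that each 1-form $Wy$ satisfies the same equation, so it defines a foliation by Frobenius' theorem. The leaf through $x$ contains all lines through $x$ which are orthogonal to $W(x)y$. Therefore $W(x')y$ is normal to the hyperplane formed by these lines at each of its points $x'$.

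Hence, for a flat $A$, the subspace $V_A=\{y\mid W(x)y\perp A\}$ does not depend on $x\in A$. By (5.6), $x=P_A(z)$ if and only if $x\in A$ and $\Phi(z)-\Phi(x)\in V_A$. Since $A\subseteq B$ implies $V_B\subseteq V_A$, the distance $d$ is transitive.

We can now use the proof of Theorem 4.1. We have $\Phi'(z)K_H(z)=V_H$ for hyperplanes $H$. So, after rescaling, $\Phi'(z)N_z=L$ is independent of $z$, and we are in Case II. Define $\ell_z$ by $L\ell_z=\Phi(z)-\Phi(o)$ and $\ell_z(o)=0$. This family satisfies (4.7), so (4.8) and (5.5) give

$$D_f(\cdot,T(p,z,x))\equiv D_f(\cdot,p)+D_f(\cdot,z)-D_f(\cdot,x)\pmod{\mathbf Rw}.$$

Dividing by $w$, passing to the coordinates $\pi$ of Section 2 and taking gradients, we obtain (2.8) for $\tilde f$. ∎

## APPENDIX: REGULAR DISTANCES AND LINE-PRESERVING MAPS

**Lemma A.1** *Let $d$ be a regular distance.*

*(a) $\langle\nu(x,z),z-x\rangle>0$ for $x\ne z$. Projections onto a convex set $\Omega\subseteq S$ are unique. A point $x\in\Omega\setminus\{z\}$ equals $P_\Omega(z)$ if and only if $\langle\nu(x,z),c-x\rangle\le0$ for all $c\in\Omega$.*

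*(b) For every $x\in S$ and every neighbourhood $O$ of $x$ there is a neighbourhood $O'$ of $x$ such that $P_\Omega(z)$ exists and lies in $O$ whenever $z\in O'$ and the closed convex set $\Omega$ meets $O'$.*

*(c) Let $A$ be a flat, $z\notin A$ and $x=P_A(z)$. Then $P_{A'}(z')$ exists and is smooth in $(A',z')$ near $(A,z)$. The derivative of $P_A$ at $z$ has rank $\dim A$. Its kernel consists of the $\zeta$ for which $\partial_z\nu(x,z)\zeta$ is orthogonal to $A$.*

**Proof.** (a) Restrict $d(\cdot,z)$ to a line. By (D1), every critical point other than $z$ is a strict local minimum, and so is $z$ if it lies on the line. Hence there are no local maxima. If $c\ne x$ and $\langle\nu(x,z),c-x\rangle\le0$, the function initially increases from $x$ towards $c$. It follows that $d(c,z)>d(x,z)$. Taking $c=z$ gives the first assertion, and the others follow at once.

(b) We may take $O$ to be a compact Euclidean ball in $S$ centred at $x$. By continuity, for small $O'$ and $z\in O'$, the values of $d(\cdot,z)$ on $O'$ are smaller than those on $\partial O$. So its minimum over $\Omega\cap O$ is attained in the interior of $O$. By (a), this is the minimum over $\Omega$.

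(c) Apply the implicit function theorem, using (D1), to the equation $\nu(x',z')\perp A'$ for $x'\in A'$. By (a), the solution is the projection. Differentiating the equation gives the kernel, and (D2) gives the rank. ∎

The second lemma is a smooth local form of the fundamental theorem of projective geometry. We include a proof because the map need not be injective.

**Lemma A.2** *Let $Y$ be a smooth nonvanishing $\mathbf R^n$-valued map on an open subset of a finite-dimensional affine space, with $Y\wedge\partial_bY\wedge\partial_b^2Y=0$ for all directions $b$. Suppose that at $a_0$ the vector $Y$ and its first derivatives span a space of dimension at least three. Then near $a_0$, $Y$ is a positive function times an affine map. This affine map is unique up to a constant factor, and it can be chosen to depend smoothly on any parameters on which $Y$ depends smoothly.*

**Proof.** Write $Y_b=\partial_bY$. Near $a_0$ and modulo $Y$, the linear map $b\mapsto Y_b$ has rank at least two, and the quadratic map $b\mapsto Y_{bb}$ is parallel to it. Let $L_j$ and $Q_j$ be their components, with $L_1,L_2$ independent. Then $Q_jL_1=Q_1L_j$ for all $j$. Since $L_1$ and $L_2$ are coprime, $L_1$ divides $Q_1$. So $Q_j=2\lambda L_j$ for a unique linear form $\lambda$, which depends smoothly on the point. By polarization,

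$$Y_{bc}=\lambda(b)Y_c+\lambda(c)Y_b+\sigma(b,c)Y$$

with a symmetric form $\sigma$. Take $b,c$ such that $Y,Y_b,Y_c$ are independent, and compare the coefficients of $Y_b$ in $\partial_cY_{bb}=\partial_bY_{bc}$. This gives

$$2\,\partial_c\lambda(b)-\partial_b\lambda(c)=\lambda(b)\lambda(c)+\sigma(b,c).\tag{A.1}$$

By density, (A.1) holds for all $b,c$. Its right-hand side is symmetric, so $\lambda$ is closed. Write $\lambda=\mathrm d\log\mu$ with $\mu(a_0)=1$.

For the map $Y/\mu$ the corresponding form $\lambda$ is zero, and then so is $\sigma$, by (A.1). Thus $Y/\mu$ is the affine map

$$a_0+b\mapsto Y(a_0)+Y_b(a_0)-\lambda_{a_0}(b)\,Y(a_0),\tag{A.2}$$

which is smooth in the parameters. For uniqueness, homogenize. The same divisibility argument shows that two linear maps of rank at least two which are parallel on an open set are proportional. ∎
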